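\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\renewcommand{\thealgorithm}{\Alph{algorithm}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Ns}{\mathcal{N}_\sigma}

\title{The Value of Training for Diffusion Guidance under Hard Constraint:\\ A Large Deviations Approach}
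\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much offline training can reduce the cost of conditioning a pretrained diffusion model on a rare event. We consider bounded data, a constraint on a fixed number of linear statistics, and a black-box score whose error is uniformly bounded by an inverse polynomial. Under a boundary condition on the constraint and a polynomial bound on the relevant exponential tilts, we express the number of score evaluations per conditional sample through quantiles of the Cram\'er transform of the statistics, up to polynomial factors. The upper bound is attained by shifting the initial noise and rejecting, and training supplies a single number. The lower bound holds for every prescribed law of the statistics, in the worst case over the other coordinates. It applies to all guidance methods with at most $e^{cd}$ trainable bits, however they are trained, once the dimension $d$ exceeds a multiple of the logarithm of the inverse event probability. In a regular large deviation regime with rate function $I$, convex envelope $I^{**}$ and most likely point $z_*$ of the constraint set $S$, the optimal cost exponent is $I(z_*)-\min_S I^{**}$ for the first sample, training included, and $I(z_*)-I^{**}(z_*)$ for each later sample. In this regime, lightweight guidance can guarantee a subexponential cost per sample if and only if $I$ touches its convex envelope at $z_*$.
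\end{abstract}

\section{Introduction}
\label{sc1}

Pretrained diffusion models \cite{HJA20,Song21} are increasingly used as simulators. In stress testing, the user asks such a simulator for complete scenarios in which a few statistics, such as the returns of some portfolios, fall in a prescribed set $S$. Every scenario has to satisfy the constraint, and the other coordinates have to follow the correct conditional law. If $S$ has probability $\rho$, then rejection sampling does this with $1/\rho$ rollouts per scenario.

Guo, Tang and Xu \cite{GTX26} proposed to pay for the rarity of $S$ only once. From trajectories of the pretrained process $Y$ they learn the function $h(t,y)=\PP(Y_T\in S\mid Y_t=y)$ and its gradient, and then they simulate
\[
dY^S_t=\big(\overline f(t,Y^S_t)+\overline g(t)^2\nabla\log h(t,Y^S_t)\big)dt+\overline g(t)\,dB_t .
\]
Here $\overline f$ and $\overline g$ are the coefficients of the pretrained model, which stays frozen. The appeal of the method is that the added network is small and that each sample then takes one rollout. Indeed, \cite{GTX26} singles out the design of a lightweight mechanism for hard conditioning as the open problem. Its guarantees assume that the learned guidance is uniformly accurate, so they leave open whether a small accurate guidance exists. This raises the question that we address: \emph{how much of the factor $1/\rho$ can be removed by training, and how much has to be stored to remove it?}

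\paragraph{Our work and contribution.}
Let $Z\in\R^k$ be the constrained statistics, $\nu$ their law, and
\[
\Lambda^*(z)=\sup_{\lambda\in\R^k}\big\{\lambda\cdot z-\log\E e^{\lambda\cdot Z}\big\}
\]
the Cram\'er transform. Let $\kappa_a$ be the $a$-quantile of $\Lambda^*(Z)$ given $Z\in S$, let $\kappa_0=\inf_S\Lambda^*$, and put
\[
\Gamma_a=e^{-\kappa_a}/\rho,\qquad\text{so that}\qquad \Gamma_a\le\Gamma_0\le 1/\rho .
\]
We assume that the data are bounded and that the score is a black box with sup-norm error $\delta$. The cost is the number of score evaluations, and the output must be within total variation $\varepsilon$ of the early-stopped conditional law.

\smallskip
Our first result is a sampler with no drift correction (Theorem \ref{thm:upper}). It shifts the initial noise at random, runs the pretrained model, and accepts or rejects. Its output always satisfies the constraint. Its cost is $1+\Gamma_0$ without training, and $1+\Gamma_{\varepsilon/4}$ after learning one threshold. These bounds hold under a boundary condition on $S$, and up to factors that are polynomial when $k$ is fixed and the relevant tilts $\lambda$ are polynomially bounded. The required score accuracy depends on $\rho$ only through $\log(1/\rho)$.

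\smallskip
Our main result is that no lightweight guidance can guarantee much more (Theorem \ref{thm:lower}). Fix any $\nu$, any $S$, and any guidance method with $M$ trainable bits. If $d-k\ge C\log((M+1)/(\varepsilon\rho))$, then there is a data law on $\R^d$ with marginal $\nu$, and a $\delta$-accurate model of it, on which every accurate setting of those bits has a cost $q$ per sample with
\[
q+1\ \ge\ c\,\delta\, d^{-5/2}\,\Gamma_{2\varepsilon}.
\]
The training procedure is unrestricted. It may be on-policy or off-policy, and it may know the data law. A second lower bound shows that the cost $\Gamma_0$ of the first sample is also necessary in the same sense, when $\inf_S\Lambda^*$ is approached from the interior of $S$ (Theorem \ref{thm:first}).

\smallskip
Under a large deviation principle with speed $R$ and continuous rate function $I$, and the regularity in Assumption \ref{assump:ldp}, the bounds give exact exponents (Theorem \ref{thm:ldp}). With $z_*$ the minimizer of $I$ on $S$, the costs are $e^{R(\mathcal E+o(1))}$, where:
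\begin{center}
\begin{tabular}{ll}
\toprule
Task & Exponent $\mathcal E$\\
\midrule
One sample by rejection & $I(z_*)$\\
The first sample, training included (optimal) & $I(z_*)-\min_S I^{**}$\\
Each later sample, with up to $e^{cd}$ stored bits (optimal) & $I(z_*)-I^{**}(z_*)$\\
\bottomrule
\end{tabular}
\end{center}
Training therefore gains exactly $I^{**}(z_*)-\min_SI^{**}$ in the exponent, and one stored number realizes the whole gain. The three exponents can all differ when $S$ is a threshold on one coordinate. For heavy-tailed statistics, the last one can be arbitrarily close to the first in ratio.

\smallskip
The scope of these statements is as follows. The upper bounds use a sup-norm score error, as in \cite[Assumption 4.5(iv)]{GTX26}, which is stronger than an $L^2$ error. The lower bounds lose a factor $\delta$, so they say nothing about exact scores. They are worst-case over the unconstrained coordinates, and they do not cover methods that read or edit the pretrained weights at sampling time.

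\paragraph{Literature review.}
Guidance by a learned $h$-transform goes back to classifier guidance \cite{Dh21}, and is developed in \cite{DEFT,GTX26,SBW26}. Training-free and particle versions appear in \cite{Zhu26,Sub26}.

The closest works are by Moitra, Risteski and Rohatgi. In \cite{MRR26a} they observe that linear exponential tilts can be sampled by shifting the argument of the score, and they estimate the normalizing constants; see also \cite{BH24}. In \cite{MRR26b} they combine a mixture of linear tilts with rejection to handle convex low-dimensional rewards. Our proposal mechanism is theirs. Both papers assume exact scores and leave the effect of score errors open. On the algorithmic side, we add the learned threshold and an error analysis that survives exponentially small acceptance rates. Worst-case hardness is known for posterior sampling \cite{Gup24,BH24} and for rank-one concave quadratic rewards \cite{MRR26a}. Those results exhibit particular hard problems. They do not identify the cost for a given law and constraint, or the part of it that training can remove.

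Our lower bounds hide random centers in the data and suppress their small contributions to the score. This device is used for unconditional sampling by Xun and Price \cite{XP26} and by Wang and Zhang \cite{WZ26}. To handle trained bits we guess them and run the sampler many times, which is a standard argument for time--space trade-offs; see \cite{CGLQ20}. The new step is to plant the centers while keeping an arbitrary marginal $\nu$ fixed, and to show that an isotropic score then reveals them hardly faster than a linear tilt does.

Mixtures of exponential tilts are classical in rare-event simulation \cite{Sieg76,SB90}, as is the failure of tilting for heavy tails \cite{ABH00}. In statistical mechanics, $I(z)=I^{**}(z)$ is the condition for the thermodynamic equivalence of ensembles \cite{EHT00}. Here the same condition limits all adaptive samplers.

\paragraph{Organization of the paper.}
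Section \ref{sc2} gives the background and the cost model. Section \ref{sc3} presents the algorithms. Section \ref{sc4} proves the upper bounds, the lower bounds and the exponents. Section \ref{sc5} treats constraints of arbitrary dimension, and Section \ref{sc6} gives examples.

\paragraph{Notations.}
\begin{itemize}[itemsep=2pt]
\item $|x|$ is the Euclidean norm, $|A|_F$ is the Frobenius norm, and $\B$ is the closed unit ball of $\R^k$.
\item For a measure $\mu$, we write $\mu(f)$ or $\mu f$ for $\int f\,d\mu$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.
\item $G$ is a standard Gaussian vector in $\R^d$, independent of everything else, and $\Ns$ is the law of $\sigma G$.
\item For $x\in\R^d$, $x^Z$ denotes the first $k$ coordinates and $x^H$ the last $n:=d-k$.
\end{itemize}
The letters $c,C$ denote positive absolute constants, which may differ between occurrences.

\section{Background on diffusion models}
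\label{sc2}

Let $p$ be the law of the data $X=(Z,H)\in\R^k\times\R^n$, and let $\nu$ be the law of $Z$. Throughout, a \emph{data law} satisfies
\[
|Z|\le1\quad\text{and}\quad|X|\le\sqrt d\qquad\text{almost surely}.
\]
The constraint is $Z\in S$, where $S\subset\R^k$ is a known Borel set and $\rho:=\nu(S)>0$. Up to a rotation and a change of units, any constraint on $k$ linear statistics of bounded data has this form. We write $p^S$ and $\nu^S$ for the conditional laws given $Z\in S$.

We use the variance preserving model $dX_t=-\frac12X_t\,dt+dB_t$ with $X_0\sim p$, and we let $p(t,\cdot)$ be the density of $X_t$. A \emph{$\delta$-accurate model} of $p$ is a Borel function $s$ with
\[
|s(t,x)-\nabla\log p(t,x)|\le\delta\qquad\text{for all }t>0,\ x\in\R^d .
\]

It is convenient to use the coordinates of stochastic localization \cite{Eldan13,EM22}. For $\theta\in\R^d$ and $u\ge0$, let
\[
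p_{\theta,u}(dx)\propto e^{\theta\cdot x-u|x|^2/2}\,p(dx),\qquad m(\theta,u):=\int x\,p_{\theta,u}(dx).
\]
If $t=\log(1+1/u)$ and $\theta=\sqrt{u(1+u)}\,x$, then $p_{\theta,u}$ is the law of $X_0$ given $X_t=x$. Tweedie's formula reads
\[
\nabla\log p(t,x)=\sqrt{u(1+u)}\,m(\theta,u)-(1+u)x .
\]
So a $\delta$-accurate model is the same thing as a denoiser $\widehat m$ with
\begin{equation}
\label{eq:oracle}
|\widehat m(\theta,u)-m(\theta,u)|\le\frac{\delta}{\sqrt{u(1+u)}}\qquad\text{for all }\theta\in\R^d,\ u>0 .
\end{equation}
A \emph{query} is one evaluation of $\widehat m$.

\begin{definition}
\label{def:model}
A \emph{sampler} is a randomized algorithm that makes adaptive queries and returns a point of $\R^d$. Its \emph{cost} is the expected number of queries; all other measurable computation is free. Its output is an \emph{$(\varepsilon,\sigma)$-sample} if its law is within total variation $\varepsilon$ of $p^S*\Ns$. A \emph{guidance method with $M$ bits} is a family of at most $2^M$ samplers.
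\end{definition}

The parameter $\sigma$ is the usual early stopping. It enters our upper bounds only through $\log(1/\sigma)$, and our lower bounds allow $\sigma=0$. In the last part of the definition, training means selecting one member of the family. For example, fix a time discretization of the algorithms in \cite{GTX26} and an architecture for their guidance networks. If the weights occupy $M$ bits, this is a guidance method with $M$ bits. It remains one if we add particles, backtracking or a final rejection step.

Finally, for $\lambda\in\R^k$ put
\[
\Lambda(\lambda):=\log\int e^{\lambda\cdot z}\nu(dz),\qquad w_\lambda(z):=e^{\lambda\cdot z-\Lambda(\lambda)},\qquad \nu_\lambda:=w_\lambda\nu,\qquad p_\lambda:=p_{(\lambda,0),0}.
\]
Thus $\Lambda^*=\sup_\lambda\log w_\lambda\ge0$, and $\Lambda^*=\infty$ outside $\B$. We also use $\Lambda^*_L:=\sup_{|\lambda|\le L}\log w_\lambda$. For $0<a<1$, define
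\begin{equation}
\label{eq:Gamma}
\kappa_a:=\inf\{x:\nu^S(\Lambda^*\le x)\ge a\},\qquad\kappa_0:=\inf_{S\cap\B}\Lambda^*,
\end{equation}
and let $\Gamma_a:=e^{-\kappa_a}/\rho$ for $0\le a<1$, with $e^{-\infty}=0$.

\section{Diffusion guidance by tilting}
\label{sc3}

\subsection{Tilted rollouts}
\label{sc31}

Fix a grid $0=u_0<u_1<\dots<u_N=\sigma^{-2}$, and let $\Delta_j=u_{j+1}-u_j$. The \emph{rollout with tilt $\lambda$} is
\begin{equation}
\label{eq:rollout}
\theta_{u_0}=(\lambda,0),\qquad\theta_{u_{j+1}}=\theta_{u_j}+\Delta_j\,\widehat m(\theta_{u_j},u_j)+\sqrt{\Delta_j}\,G_j ,
\end{equation}
where $\widehat m(\cdot,0):=0$ and the $G_j$ are independent standard Gaussians. Its output is $\sigma^2(\theta_{u_N}-\theta_{u_0})$, and we denote the law of the output by $Q_\lambda$. For $\lambda=0$ this is a discretization of the pretrained sampler. The tilt moves the initial noise and leaves the drift unchanged.

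We will condition $Q_\lambda$ on rare events, so an ordinary total variation bound is not enough. The next lemma gives a multiplicative comparison, with an exponentially small additive term.

\begin{lemma}
\label{lem:rollout}
Let $\gamma,\sigma\in(0,1]$, let $\ell\ge1$ be an integer, and assume $\delta\le c\gamma^{3/2}/(\ell\sqrt d)$. There is a grid, depending only on $d,\gamma,\sigma,\ell$, with
\begin{equation}
\label{eq:N}
N\le C\gamma^{-2}\ell^2(d+\ell)^2\log^2\frac{2d\ell}{\gamma\sigma},
\end{equation}
such that for all $\lambda\in\R^k$ and all Borel $f:\R^d\to[0,1]$,
\begin{equation}
\label{eq:mult}
e^{-\gamma}\big((p_\lambda*\Ns)f-e^{-\ell}\big)\le Q_\lambda f\le e^{\gamma}\big((p_\lambda*\Ns)f+e^{-\ell}\big).
\end{equation}
\end{lemma}

\begin{proof}
The proof has two steps.

\smallskip
\noindent\textbf{Step 1.} Let $\PP$ be the law of the path $\theta_u=(\lambda,0)+uX+B_u$ on $[0,u_N]$, where $X\sim p_\lambda$ is independent of the Brownian motion $B$. Under $\PP$, the output $\sigma^2(\theta_{u_N}-\theta_0)$ has law $p_\lambda*\Ns$. Given the path up to time $u$, the law of $X$ is $p_{\theta_u,u}$. Let $m_u$ and $\Sigma_u$ be its mean and covariance. The filtering equations \cite{EM22} give a $\PP$-Brownian motion $\widetilde B$ with
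\[
d\theta_u=m_u\,du+d\widetilde B_u,\qquad dm_u=\Sigma_u\,d\widetilde B_u .
\]
Let $\QQ$ be the path law with the same starting point and with drift $\widehat m_u:=\widehat m(\theta_{u_j},u_j)$ on $[u_j,u_{j+1})$. It interpolates \eqref{eq:rollout}. Both drifts are bounded. By Girsanov's theorem, the density process of $\QQ$ with respect to $\PP$ is $\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$, where $\mathcal M=\int(\widehat m_u-m_u)\cdot d\widetilde B_u$.

Let $\mathcal B$ be the event that $|\mathcal M-\frac12\langle\mathcal M\rangle|$ reaches $\gamma$. The density process is continuous, so stopping it at that time gives $\QQ(\mathcal B)\le e^\gamma\PP(\mathcal B)$. Off $\mathcal B$, the density lies in $[e^{-\gamma},e^\gamma]$. Hence \eqref{eq:mult} follows once $\PP(\mathcal B)\le e^{-\ell}$.

Put $\chi=\gamma^2/(8(\ell+2))$. The exponential martingale inequality gives
\[
\PP\big(\mathcal B,\ \langle\mathcal M\rangle_{u_N}\le\chi\big)\le2e^{-\gamma^2/(8\chi)}\le\tfrac12e^{-\ell}.
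\]
It remains to show that $\PP(\langle\mathcal M\rangle_{u_N}>\chi)\le\frac12e^{-\ell}$.

\smallskip
\noindent\textbf{Step 2.} Take $u_1=\chi/(3d)$, and let the rest of the grid be geometric. Put $\Theta=\log(u_N/u_1)$. If $N-1\ge2\Theta$, then $\Delta_j/u_j\le2\Theta/(N-1)\le1$ for $j\ge1$. By \eqref{eq:oracle},
\[
\langle\mathcal M\rangle_{u_N}\le d\,u_1+8\delta^2\log(1+1/u_1)+2F,\qquad F:=\sum_{j\ge1}\int_{u_j}^{u_{j+1}}|m_u-m_{u_j}|^2du .
\]
The first term equals $\chi/3$. The second is at most $\chi/3$, by $\log(1+x)\le\sqrt x$ and the assumption on $\delta$.

The conditional mean minimizes the conditional squared error. Comparing it with the estimator $(\theta_u-\theta_0)/u$ gives
\[
|\Sigma_u|_F\le\operatorname{tr}\Sigma_u\le u^{-2}\,\E\big[|B_u|^2\,\big|\,(\theta_r)_{r\le u}\big].
\]
By Jensen's inequality and the moments of the chi-square law, $\||\Sigma_u|_F\|_{2\ell}\le(d+4\ell)/u$. For $r\ge2$, stochastic integrals satisfy $\|\int\Sigma\,d\widetilde B\|_r^2\le(r-1)\int\||\Sigma_u|_F\|_r^2\,du$; this follows from It\^o's formula for $|\cdot|^r$ and H\"older's inequality. Together with Minkowski's inequality, it yields
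\[
\|F\|_\ell\le2\ell(d+4\ell)^2\sum_{j\ge1}\frac{\Delta_j^2}{u_j^2}\le\frac{8\ell(d+4\ell)^2\Theta^2}{N-1}.
\]
We can choose $N$ as in \eqref{eq:N} so that $N-1\ge2\Theta$ and the right side is at most $\chi/(6e^2)$. Markov's inequality then gives $\PP(2F>\chi/3)\le e^{-2\ell}\le\frac12e^{-\ell}$.
\end{proof}

The normalizing constants of the tilts can be read off from the model.

\begin{lemma}
\label{lem:norm}
Let $L\ge1$, $\gamma\in(0,1]$ and $\delta\le(\gamma/L)^{3/2}/(8\sqrt d)$. Put $n_0=\lceil2L^2/\gamma\rceil$, $u_*=\gamma/(4Ld)$, and
\begin{equation}
\label{eq:Lhat}
\widehat\Lambda(\lambda):=\frac1{n_0}\sum_{i=1}^{n_0}\lambda\cdot\widehat m^Z\big((i\lambda/n_0,0),u_*\big).
\end{equation}
Then $|\widehat\Lambda(\lambda)-\Lambda(\lambda)|\le\gamma$ whenever $|\lambda|\le L$.
\end{lemma}

\begin{proof}
We have $\Lambda(\lambda)=\int_0^1\lambda\cdot m^Z((r\lambda,0),0)\,dr$. The derivative of the integrand is a variance of $\lambda\cdot Z$, so the Riemann sum has error at most $L^2/n_0\le\gamma/2$. Next, $|\partial_u(\lambda\cdot m^Z)|=\frac12|\operatorname{Cov}(\lambda\cdot Z,|X|^2)|\le Ld$, so replacing $u=0$ by $u_*$ costs at most $\gamma/4$. Replacing $m$ by $\widehat m$ costs at most $L\delta/\sqrt{u_*}\le\gamma/4$.
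\end{proof}

\subsection{Learning the threshold}
\label{sc32}

Fix $L\ge1$. Let $\lambda_1=0,\lambda_2,\dots,\lambda_J$ be a maximal $\frac12$-separated subset of $\{|\lambda|\le L\}$, so that $J\le(1+4L)^k$. Set
\begin{equation}
\label{eq:w}
w:=\frac1J\sum_{j=1}^Jw_{\lambda_j},\qquad\widehat w(z):=\frac1J\sum_{j=1}^Je^{\lambda_j\cdot z-\widehat\Lambda(\lambda_j)} .
\end{equation}
Note that $\widehat w\ge1/J$. On $\B$, the map $\lambda\mapsto\log w_\lambda(z)$ is $2$-Lipschitz, so
\begin{equation}
\label{eq:wbound}
J^{-1}e^{\Lambda_L^*(z)-1}\le w(z)\le e^{2L}\qquad\text{for }z\in\B .
\end{equation}
A uniformly chosen tilt thus amplifies each value $z$ by about $e^{\Lambda^*(z)}$. Algorithm \ref{algo:A} flattens this amplification to a level $b$ on $S$.

\begin{algorithm}[H]
\caption{Conditional sampling by shifted noise}\label{algo:A}
\begin{algorithmic}
\State \textbf{Input}: pretrained model $\widehat m$, constraint set $S$, threshold $b>0$
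\State Step 1. Compute $\widehat w$ from \eqref{eq:Lhat} and \eqref{eq:w}.
\State Step 2. Draw $j$ uniformly from $\{1,\dots,J\}$, and draw $x\sim Q_{\lambda_j}$ by \eqref{eq:rollout}.
\State Step 3. Accept with probability $1_S(x^Z)\min\{1,b/\widehat w(x^Z)\}$. Otherwise return to Step 2.
\State \textbf{Output}: the accepted $x$.
\end{algorithmic}
\end{algorithm}

A larger $b$ is faster, but it under-samples the part of $S$ where $w<b$. The value $b_0:=\inf_{S\cap\B}\widehat w$ is always safe. The role of training is to find out how far $b$ can be raised.

\begin{algorithm}[H]
\caption{Learning the threshold}\label{algo:B}
\begin{algorithmic}
\State \textbf{Input}: pretrained model $\widehat m$, constraint set $S$, accuracy $\varepsilon$, failure probability $\alpha$
\State Step 1. Draw $\lceil\gamma^{-2}\log(2/\alpha)\rceil$ independent samples $x_i$ by Algorithm \ref{algo:A} with $b=b_0$.
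\State Step 2. Let $\widehat b$ be the empirical $(\varepsilon/2)$-quantile of the values $\widehat w(x_i^Z)$.
\State \textbf{Output}: $b_*=2^{\lfloor\log_2\widehat b\rfloor}$.
\end{algorithmic}
\end{algorithm}

Neither algorithm knows $\nu$. As in \cite{GTX26}, the training is off-policy, since the proposals do not depend on what is learned.

\section{Theoretical results}
\label{sc4}

Section \ref{sc41} analyzes the algorithms, Section \ref{sc42} proves the lower bounds, and Section \ref{sc43} combines them. Throughout, $\varepsilon\in(0,1/5]$.

\subsection{Upper bounds}
\label{sc41}

We set $\gamma=c_0\varepsilon$, where $c_0$ is a sufficiently small absolute constant. We need the following assumptions on the parameters $L\ge1$, $\ell\in\mathbb N$, $\delta$ and $\sigma>0$.

\begin{assump}
\label{assump:1}
~
\begin{enumerate}[itemsep=2pt]
\item[(i)] $\ell\ge\log\big(2(1+4L)^k/(\gamma\rho)\big)$.
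\item[(ii)] The model is $\delta$-accurate, with $\delta\le c(\gamma/L)^{3/2}/(\ell\sqrt d)$.
\item[(iii)] $\sigma L(\sqrt k+2\sqrt\ell)\le\gamma$, and $\PP\big(1_S(Z)\ne1_S(Z+\sigma G^Z)\big)\le\gamma\rho$.
\item[(iv)] $\nu^S(\Lambda_L^*<\Lambda^*-1)\le\gamma$, and $\inf_{S\cap\B}\Lambda_L^*\ge\kappa_0-1$.
\end{enumerate}
\end{assump}

Condition (i) asks for an upper bound on $\log(1/\rho)$. In (ii), the constant is small enough for Lemmas \ref{lem:rollout} and \ref{lem:norm} to apply. Condition (iii) holds for all small $\sigma$ if $\nu(\partial S)=0$. Condition (iv) says that tilts of size $L$ suffice. By monotone convergence and compactness, it holds for large $L$ if $S$ is closed and $\Lambda^*$ is $\nu^S$-almost surely finite.

We first analyze the rejection step, for a general mixture of tilts.

\begin{lemma}
\label{lem:reject}
Let $w=\sum_j\pi_jw_{\lambda_j}$ be a finite convex combination with $|\lambda_j|\le L$, and let $|\log\widehat w-\log w|\le\gamma$ on $\R^k$. Assume \eqref{eq:mult} and Assumption \ref{assump:1}(iii). Let $b>0$ satisfy
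\[
e^{-\ell}\le\gamma\rho\min\{1,b\}\qquad\text{and}\qquad D:=\int(1-w/b)_+\,d\nu^S\le\tfrac12 .
\]
Draw $x\sim\sum_j\pi_jQ_{\lambda_j}$, and accept it with probability $A(x):=1_S(x^Z)\min\{1,b/\widehat w(x^Z)\}$. Then the acceptance probability is at least $b\rho/4$, and an accepted point is a $(D+C\gamma,\sigma)$-sample.
\end{lemma}

\begin{proof}
Let $X\sim p$, $X'=X+\sigma G$, $Z'=Z+\sigma G^Z$ and $T=p^S*\Ns$. For $0\le f\le1$, put
\[
\mathcal Qf:=\frac1{b\rho}\sum_j\pi_jQ_{\lambda_j}(Af),\qquad
\mathcal Pf:=\frac1{b\rho}\sum_j\pi_j(p_{\lambda_j}*\Ns)(Af)=\frac{\E[w(Z)A(X')f(X')]}{b\rho}.
\]
The function $\log w$ is $L$-Lipschitz. With $\omega:=L\sigma|G^Z|$, this gives
\[
e^{-\gamma-\omega}\,1_S(Z')\min\{1,w(Z)/b\}\le\frac{w(Z)A(X')}b\le e^{\gamma+\omega}\,1_S(Z').
\]
By (iii) and Gaussian concentration, $\PP(\omega>\gamma)\le e^{-2\ell}$ and $\E e^{2\omega}\le C$. The Cauchy--Schwarz inequality gives $\E[e^\omega;\omega>\gamma]\le Ce^{-\ell}\le C\gamma\rho$. Using (iii) again, the event $\mathcal A=\{\omega\le\gamma,\ 1_S(Z)=1_S(Z')\}$ satisfies $\E[e^\omega;\mathcal A^c]\le C\gamma\rho$. Splitting the expectation according to $\mathcal A$, we get $Tf-D-C\gamma\le\mathcal Pf\le Tf+C\gamma$.

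By \eqref{eq:mult} and $e^{-\ell}\le\gamma b\rho$, we have $|\mathcal Qf-\mathcal Pf|\le C\gamma$. Therefore
\[
Tf-D-C\gamma\le\mathcal Qf\le Tf+C\gamma .
\]
The acceptance probability is $b\rho\,\mathcal Q1\ge b\rho/4$. Since $\mathcal Q1\le1+C\gamma$, the law of an accepted point satisfies $\mathcal Qf/\mathcal Q1\ge Tf-D-C\gamma$ for all $0\le f\le1$. This is the claimed total variation bound.
\end{proof}

With $N$ as in \eqref{eq:N}, we denote the overhead by
\[
\Pi:=(1+4L)^k\big(N+L^2/\varepsilon\big).
\]
For fixed $k$, it is polynomial in $d$, $L$, $\ell$, $1/\varepsilon$ and $\log(1/\sigma)$.

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{assump:1} hold. Every output $x$ of Algorithm \ref{algo:A} satisfies $x^Z\in S$. Moreover:
\begin{enumerate}[itemsep=2pt]
\item (No training) With $b=b_0$, Algorithm \ref{algo:A} returns an $(\varepsilon,\sigma)$-sample at cost at most $C\Pi(1+\Gamma_0)$.
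\item (One trained number) Let $\alpha\in(0,1)$. Algorithm \ref{algo:B} has cost at most $C\varepsilon^{-2}\log(2/\alpha)\,\Pi(1+\Gamma_0)$. With probability at least $1-\alpha$, its output $b_*$ can be stored in $C\log(2kL)$ bits, and Algorithm \ref{algo:A} with $b=b_*$ returns an $(\varepsilon,\sigma)$-sample at cost at most
\[
C\,\Pi\,(1+\Gamma_{\varepsilon/4}).
\]
\end{enumerate}
Condition (iv) is used only for the bounds on the cost.
\end{theorem}

\begin{proof}
Step 1 of Algorithm \ref{algo:A} makes $Jn_0\le C\Pi$ queries. By Lemma \ref{lem:norm}, it gives $|\log\widehat w-\log w|\le\gamma$. Both thresholds are at least $1/(2J)$, so (i) gives the condition on $\ell$ in Lemma \ref{lem:reject}.

\smallskip
\noindent\textbf{Part 1.} On $S\cap\B$ we have $w\ge e^{-\gamma}b_0$, so $D\le\gamma$. The output is thus a $(C\gamma,\sigma)$-sample. By \eqref{eq:wbound} and (iv), $b_0\ge e^{\kappa_0-3}/J$. The expected number of rollouts is at most $4/(b_0\rho)\le CJ\Gamma_0$.

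\smallskip
\noindent\textbf{Part 2.} The cost of training follows from Part 1. Also by Part 1, a training sample $x$ can be coupled with $Z\sim\nu^S$ so that $|\log\widehat w(x^Z)-\log w(Z)|\le2\gamma$ with probability at least $1-C\gamma$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\alpha$ the empirical distribution function of the values $\widehat w(x_i^Z)$ is uniformly within $\gamma$ of the true one. On that event,
\begin{equation}
\label{eq:quant}
\nu^S\big(w<e^{-2\gamma}\widehat b\big)\le\frac\varepsilon2+C\gamma,\qquad
\nu^S\big(w\le e^{2\gamma}\widehat b\big)\ge\frac\varepsilon2-C\gamma .
\end{equation}
Since $b_*\le\widehat b$, the first inequality gives $D\le\varepsilon/2+C\gamma$. For $c_0$ small, Lemma \ref{lem:reject} then gives an $(\varepsilon,\sigma)$-sample. The same inequality and \eqref{eq:wbound} show that $1/J\le\widehat b\le e^{2L+1}$, which bounds the number of bits.

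By \eqref{eq:wbound} and (iv), $w\ge e^{\Lambda^*-2}/J$ outside a set of $\nu^S$-measure $\gamma$. So the second inequality in \eqref{eq:quant} gives
\[
\nu^S\big(\Lambda^*\le3+\log(J\widehat b)\big)\ge\varepsilon/4 .
\]
Hence $\kappa_{\varepsilon/4}\le3+\log(2Jb_*)$, and the expected number of rollouts is at most $4/(b_*\rho)\le CJ\Gamma_{\varepsilon/4}$.
\end{proof}

\begin{remark}[Conditioning the pretrained model]
Apply Lemma \ref{lem:reject} with $w=\widehat w=b=1$. Under (i)--(iii), the discretized pretrained model conditioned on $S$ is within $C\gamma$ of $p^S*\Ns$ in total variation. So we could equally take it as the target. Here the score error is of order $1/\log(1/\rho)$ in sup-norm, whereas the bound in \cite[Theorem 4.4]{GTX26} needs an $L^2$ error of order $\rho$.
\end{remark}

\subsection{Lower bounds}
\label{sc42}

In this part we make no regularity assumption on $\nu$ or $S$. We let $\sigma\in[0,1/8]$ and $\delta\in(0,1]$. The samplers may depend on $\nu$, on $S$ and on all parameters, and they are allowed to violate the constraint.

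\begin{theorem}
\label{thm:lower}
Let $\nu$ be a law on $\B$ with $\rho=\nu(S)>0$, let $M\ge0$ be an integer, and assume
\begin{equation}
\label{eq:dim}
d-k\ge C\log\frac{M+1}{\varepsilon\rho}.
\end{equation}
For every guidance method with $M$ bits, there are a data law $p$ with $Z\sim\nu$ and a $\delta$-accurate model of $p$ with the following property. Every sampler in the method that returns an $(\varepsilon,\sigma)$-sample has a cost $q$ with
\begin{equation}
\label{eq:lower}
q+1\ge c\,\delta\,d^{-5/2}\,\Gamma_{2\varepsilon}.
\end{equation}
\end{theorem}

The idea is as follows. On the part of $S$ where $\Lambda^*$ is small, we place $H$ at one of $K$ random centers; elsewhere $H$ is uniform. A query with $u\le1$ acts on $Z$ like a linear tilt, so it amplifies that part of $S$ by at most about $e^{\Lambda^*}$. A query with large $u$ can isolate that part of $S$. But the noise is isotropic, so the same query also localizes $H$, and then it misses the centers.

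We need three lemmas. Let $\U$ be the uniform law on $[-1,1]^n$. For $\zeta\in\R^n$ and $u\ge0$, let $g_{\zeta,u}(y)\propto e^{\zeta\cdot y-u|y|^2/2}$ be normalized so that $\U(g_{\zeta,u})=1$. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$, so
\begin{equation}
\label{eq:ball}
\U(O)\le(2\pi e/64)^{n/2}\le e^{-n/2}\qquad\text{for every ball $O$ of radius }\sqrt n/4 .
\end{equation}

\begin{lemma}
\label{lem:miss}
There is an absolute constant $c_1\in(0,1/128]$ such that for all $\zeta\in\R^n$ and $u\ge1$,
\[
\U\big(g_{\zeta,u}>e^{-c_1un}\big)\le2e^{-c_1n}.
\]
\end{lemma}

\begin{proof}
Suppose first that $1\le u\le256$. The function $g_{\zeta,u}$ is a product of $n$ densities $g$ with respect to the uniform law on $[-1,1]$. Each of them satisfies
\[
g(y-\tfrac12)\,g(y+\tfrac12)=e^{-u/4}g(y)^2\qquad\text{for }|y|\le\tfrac12 .
\]
Since $(0.99/1.01)^4>e^{-1/4}$, one of the three numbers $\sqrt{g(y)}$, $\sqrt{g(y\pm1/2)}$ differs from $1$ by at least $10^{-2}$. Integrating over $|y|\le\frac12$ gives
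\[
10^{-4}\le3\int_{-1}^1(\sqrt g-1)^2dy=12\Big(1-\frac12\int_{-1}^1\sqrt g\,dy\Big).
\]
Hence $\U(\sqrt{g_{\zeta,u}})\le e^{-c_2n}$ with $c_2=10^{-4}/12$. Put $c_1=c_2/129$. Markov's inequality bounds the probability in the lemma by $e^{-c_2n+128c_1n}=e^{-c_1n}$.

Suppose now that $u>256$. Let $y_*$ maximize $g_{\zeta,u}$ on the cube, and put $\psi=\log(g_{\zeta,u}/g_{\zeta,u}(y_*))$. Concavity gives $\psi((y+y_*)/2)\ge\psi(y)/2$, so a change of variables gives $\U(e^{\psi/2})\le2^n\U(e^\psi)$. Let $O$ be the ball of radius $\sqrt n/4$ around $y_*$. On the part of the cube outside $O$, strong concavity gives $\psi\le-un/32$. Therefore
\[
\U(g_{\zeta,u}1_{O^c})\le e^{-un/64}\,\frac{\U(e^{\psi/2})}{\U(e^\psi)}\le2^ne^{-un/64}.
\]
By \eqref{eq:ball} and Markov's inequality, $\U(g_{\zeta,u}>e^{-un/128})\le e^{-n/2}+2^ne^{-un/128}\le2e^{-n/2}$. This suffices because $c_1\le1/128$.
\end{proof}

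Next we construct the pretrained model. Let $\mu_0,\mu_1$ be measures on $\B$ whose masses add up to one. Assume that for some $v>0$,
\begin{equation}
\label{eq:laplace}
\int e^{\lambda\cdot z}\mu_1(dz)\le v\int e^{\lambda\cdot z}\mu_0(dz)\qquad\text{for all }\lambda\in\R^k .
\end{equation}
For centers $\xi=(\xi_1,\dots,\xi_K)$ in $[-1,1]^n$, define the data law
\begin{equation}
\label{eq:planted}
p^\xi:=\mu_0\otimes\U+\mu_1\otimes\frac1K\sum_{j=1}^K\boldsymbol\delta_{\xi_j},
\end{equation}
where $\boldsymbol\delta_y$ is the point mass at $y$.

\begin{lemma}
\label{lem:model}
Assume \eqref{eq:laplace}, $v\le\delta/(32\sqrt d)$ and $c_1n\ge\log(2K/v)$. There are sets $V(\theta,u)\subset[-1,1]^n$, a set $\mathcal G$ of configurations $\xi$, and denoisers $\widehat m^\xi$ defined for all $\xi$, such that:
\begin{enumerate}[itemsep=2pt]
\item[(a)] Each $V(\theta,u)$, and each ball of radius $\sqrt n/4$, has $\U$-measure at most $\beta:=Cd^{5/2}v/(\delta K)$.
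\item[(b)] $\widehat m^\xi(\theta,u)$ depends on $\xi$ only through the centers in $V(\theta,u)$. If there are none, it equals the exact denoiser of $\mu_0\otimes\U/\mu_0(\B)$.
\item[(c)] For $\xi\in\mathcal G$, $\widehat m^\xi$ is a $\delta$-accurate model of $p^\xi$.
\item[(d)] $\U^{\otimes K}(\mathcal G)\ge\frac12$. If $K=1$, then $\mathcal G$ contains every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\mathcal C$ be the class of sets $\{y:\zeta\cdot y-u|y|^2/2>r\}$. These are positivity sets of a vector space of dimension $n+2$, so their VC dimension is at most $n+2$. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL05} with Sauer's lemma. They state that the empirical measure $\U_K$ of $K$ independent draws from $\U$ satisfies, with probability at least $\frac12$,
\[
\U_K(E)-\U(E)\le\sqrt{\U_K(E)D_K/K}\quad\text{for all }E\in\mathcal C,
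\]
where $D_K:=4\big((n+2)\log(2K+1)+\log8\big)$. This implies
\begin{equation}
\label{eq:VC}
\#\{j:\xi_j\in E\}\le2K\,\U(E)+D_K\qquad\text{for all }E\in\mathcal C .
\end{equation}
Let $\mathcal G$ be the set of $\xi$ satisfying \eqref{eq:VC}. Then (d) holds. Since $\log(2K)\le n$, we have $D_K\le Cd^2$.

\smallskip
\noindent\textbf{Step 2.} Write $\theta=(\lambda,\zeta)$ and $g=g_{\zeta,u}$. The posterior $(p^\xi)_{\theta,u}$ is a mixture of one component coming from $\mu_0\otimes\U$ and one component for each center. Relative to the first component, center $j$ has weight
\[
\frac{v'g(\xi_j)}K,\qquad\text{where}\qquad v':=\frac{\int e^{\lambda\cdot z-u|z|^2/2}\mu_1(dz)}{\int e^{\lambda\cdot z-u|z|^2/2}\mu_0(dz)}\le e^{u/2}v .
\]
Put $\eta=\delta/(4\sqrt d)$ and $\tau=\eta K/(4D_Kv)$, so that $v\le\eta/8$. Define
\[
V(\theta,u):=\begin{cases}\{g>\tau\}&\text{if }u\le1,\\ \{g>e^{-c_1un}\}&\text{if }u>1.\end{cases}
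\]
Let $\widehat m^\xi(\theta,u)$ be the mean of the mixture after the centers outside $V(\theta,u)$ are deleted and the weights are renormalized. This gives (b).

For $u\le1$, Markov's inequality gives $\U(V)\le1/\tau\le\beta$. For $u>1$, Lemma \ref{lem:miss} gives $\U(V)\le2e^{-c_1n}\le v/K$. By \eqref{eq:ball}, the last bound also holds for the balls. This gives (a).

\smallskip
\noindent\textbf{Step 3.} Let $\xi\in\mathcal G$, and let $W$ be the total relative weight of the deleted centers. The deletion moves the mean by at most $2\sqrt d\,W$. If $u\le1$, then \eqref{eq:VC} gives
\[
W\le\frac{2v}K\sum_j\min\{g(\xi_j),\tau\}=\frac{2v}K\int_0^\tau\#\{j:g(\xi_j)>r\}\,dr\le\frac{2v}K(2K+D_K\tau)=4v+\frac\eta2\le\eta .
\]
If $u>1$, then $W\le ve^{u/2-c_1un}\le ve^{-u}$, because $c_1n\ge\log64>3/2$. In both cases $W\le2\eta/(1+u)$. The error of the denoiser is thus at most $\delta/(1+u)$, which implies \eqref{eq:oracle}.
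\end{proof}

The last lemma says that finding many centers is proportionally harder than finding one.

\begin{lemma}
\label{lem:search}
Let $\xi_1,\dots,\xi_K$ be independent with law $\U$. A randomized player adaptively chooses at most $Q$ sets, each of $\U$-measure at most $\beta$. After each choice, the player learns the indices and positions of the centers in that set. For every integer $t\ge1$, the probability of finding at least $t$ centers is at most $(eKQ\beta/t)^t$.
\end{lemma}

\begin{proof}
Since $\binom Kt\le(eK/t)^t$, it suffices to show that $t$ specified centers are all found with probability at most $(Q\beta)^t$. We may assume $Q\beta<1$. Condition on the other centers and on the player's randomness.

Suppose that the explored region has measure $x$, that $r$ choices remain, and that $i$ of the specified centers are still missing. Given the history, these $i$ centers are independent and uniform on the unexplored region. We claim that they are all found with probability at most $(r\beta/(1-x))^i$, where $0^0=1$. This is clear for $r=0$. If the next set adds measure $x'\le\beta$, then induction and the binomial theorem give the bound
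\[
\Big(\frac{x'}{1-x}+\frac{1-x-x'}{1-x}\cdot\frac{(r-1)\beta}{1-x-x'}\Big)^i\le\Big(\frac{r\beta}{1-x}\Big)^i .
\]
Now take $x=0$, $r=Q$ and $i=t$.
\end{proof}

We prove Theorem \ref{thm:lower} in a more general form, which is used again in Section \ref{sc5}.

\begin{proposition}
\label{prop:general}
Let $\varphi:\R^k\to[0,1]$ be a Borel function that vanishes outside $S$. Put $a:=\nu^S(\varphi)$ and $v_0:=\sup_\lambda\nu_\lambda(\varphi)$, and assume $a\ge2\varepsilon$. Then Theorem \ref{thm:lower} holds with $a/v_0$ in place of $\Gamma_{2\varepsilon}$.
\end{proposition}

\begin{proof}
The proof has three steps.

\smallskip
\noindent\textbf{Step 1.} Define $q$ by $q+1=c\delta d^{-5/2}a/v_0$, where $c$ is a small constant. If $q<0$ there is nothing to prove. Otherwise, for $c\le1/64$, the number $v:=2v_0$ satisfies $v\le\delta/(32\sqrt d)$. Take
\[
\mu_0=(1-\varphi)\nu,\qquad\mu_1=\varphi\nu,\qquad K=\lceil128(M+1)/a\rceil .
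\]
Every $p^\xi$ has $Z$-marginal $\nu$. Condition \eqref{eq:laplace} holds because $v_0/(1-v_0)\le v$. Since $v_0\ge\nu(\varphi)\ge2\varepsilon\rho$ and $K\le65(M+1)/\varepsilon$, condition \eqref{eq:dim} gives $c_1n\ge\log(2K/v)$. So Lemma \ref{lem:model} applies.

Suppose that the conclusion fails. Then for each $\xi\in\mathcal G$, some sampler in the method has cost at most $q$ on $\widehat m^\xi$ and returns an $(\varepsilon,\sigma)$-sample for $p^\xi$. Hence one fixed sampler does so on a set $\mathcal G'\subset\mathcal G$ with $\U^{\otimes K}(\mathcal G')\ge2^{-M-1}$.

\smallskip
\noindent\textbf{Step 2.} Fix $\xi\in\mathcal G'$. A draw $X$ from $(p^\xi)^S$ comes from center $j$ with probability $a/K$. Couple the output $\widehat X$ of the sampler with $X+\sigma G$, so that they differ with probability at most $\varepsilon$. Say that the run \emph{produces $j$} if $X$ comes from center $j$, $\widehat X=X+\sigma G$, and $|G^H|\le2\sqrt n$. In that case $|\widehat X^H-\xi_j|\le\sqrt n/4$. Since $\PP(|G^H|>2\sqrt n)\le\frac14$, the probabilities $h_j$ of these disjoint events satisfy
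\[
h_j\le\frac1K,\qquad\sum_jh_j\ge\frac{3a}4-\varepsilon\ge\frac a4 .
\]
Run the sampler $K$ times independently, and let $F$ be the number of distinct indices produced. Then
\[
\E F=\sum_j\big(1-(1-h_j)^K\big)\ge\frac K2\sum_jh_j\ge\frac{aK}8\ge16 .
\]
The indicators that sum to $F$ are pairwise negatively correlated, because $1-h_i-h_j\le(1-h_i)(1-h_j)$. So $\operatorname{Var}F\le\E F$, and Chebyshev's inequality gives $\PP(F<aK/16)\le\frac14$. By Markov's inequality, the $K$ runs make more than $4Kq$ queries with probability at most $\frac14$.

\smallskip
\noindent\textbf{Step 3.} Now let $\xi\sim\U^{\otimes K}$. A player as in Lemma \ref{lem:search} simulates the $K$ runs. For a query $(\theta,u)$, the player chooses the set $V(\theta,u)$, which determines the answer by Lemma \ref{lem:model}(b). For an output $\widehat X$, the player chooses the ball of radius $\sqrt n/4$ around $\widehat X^H$. The player stops after $Q=\lfloor(4q+1)K\rfloor$ sets.

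Put $t=\lceil aK/16\rceil\ge8(M+1)$. By Steps 1 and 2, the player finds at least $t$ centers with probability at least $2^{-M-2}$. On the other hand,
\[
\frac{eKQ\beta}t\le\frac{C(q+1)d^{5/2}v_0}{\delta a}=Cc\le\frac12
\]
if $c$ is small. Lemma \ref{lem:search} then bounds the same probability by $2^{-8(M+1)}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\kappa_{2\varepsilon}<\infty$. Let $\varphi$ be the indicator of $S\cap\{\Lambda^*\le\kappa_{2\varepsilon}\}$. Then $a\ge2\varepsilon$ by \eqref{eq:Gamma}. Since $w_\lambda\le e^{\Lambda^*}$, we have $v_0\le e^{\kappa_{2\varepsilon}}a\rho$. So $a/v_0\ge\Gamma_{2\varepsilon}$, and Proposition \ref{prop:general} applies.
\end{proof}

\begin{remark}[What lightweight means]
Apart from $\nu$ and $S$, the hard model is specified by $K=O((M+1)/\varepsilon)$ centers. So the bound already applies to a model whose parameter count exceeds the number of guidance bits by a factor $O(d/\varepsilon)$. For fixed $k$ and $\varepsilon$, condition \eqref{eq:dim} allows $M=e^{cd}$ as soon as $d$ is a large multiple of $\log(2/\rho)$.
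\end{remark}

We turn to the first sample. A procedure that trains by querying the model, and then samples once, is itself a sampler. If it is to work for many data laws, it has to check the parts of $S$ that tilting amplifies least, even when they carry no mass.

\begin{theorem}
\label{thm:first}
Let $\nu$ be a law on $\B$ with $\rho=\nu(S)>0$, let $z_0\in S\cap\B$, and assume $d-k\ge C\log(2/\rho)$. For $y\in[-1,1]^n$, put
\[
p^y:=\frac{\nu\otimes\U+\rho\,\boldsymbol\delta_{(z_0,y)}}{1+\rho}.
\]
Suppose that a sampler returns an $(\varepsilon,\sigma)$-sample for every $p^y$ and every $\delta$-accurate model of $p^y$. Then its cost $q$ on the exact score of $\nu\otimes\U$ satisfies
\[
q+1\ge c\,\delta\,d^{-5/2}\,e^{-\Lambda^*(z_0)}/\rho .
\]
\end{theorem}

\begin{proof}
The law $p^y$ has the form \eqref{eq:planted} with $K=1$, and \eqref{eq:laplace} holds with $v=\rho e^{\Lambda^*(z_0)}\ge\rho$. The claim is trivial unless $v\le\delta/(32\sqrt d)$, and in that case Lemma \ref{lem:model} applies.

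Let $y\sim\U$. Half of the mass of $(p^y)^S$ comes from the center. So the run on $\widehat m^y$ satisfies $|\widehat X^H-y|\le\sqrt n/4$ with probability at least $\frac38-\varepsilon\ge\frac16$. Run the sampler with the same randomness on the exact denoiser of $\nu\otimes\U$. This second run is independent of $y$. The two runs agree unless $y\in V(\theta,u)$ for some query of the second run, which has probability at most $q\beta$. The output of the second run is within $\sqrt n/4$ of $y$ in the last $n$ coordinates with probability at most $\beta$. Hence $(q+1)\beta\ge\frac16$.
\end{proof}

\begin{remark}
\label{rk:admissible}
Suppose that $\nu$ satisfies Assumption \ref{assump:1}(i) and (iii), and that $\PP(z_0+\sigma G^Z\notin S)\le\gamma$. Under $p^y$ the constraint has probability $2\rho/(1+\rho)\ge\rho$, so $p^y$ satisfies (i) and (iii) as well. Theorem \ref{thm:first} then asks only for a guarantee that Algorithm \ref{algo:A} provides under (ii).
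\end{remark}

\subsection{Large deviation exponents}
\label{sc43}

Now fix $k$, $S$ and $\varepsilon$, and let the law $\nu=\nu^{(R)}$ depend on a rarity parameter $R\to\infty$.

\begin{assump}
\label{assump:ldp}
There is a constant $A>1$ such that the following hold.
\begin{enumerate}[itemsep=2pt]
\item[(i)] The laws $\nu^{(R)}$ on $\B$ satisfy a large deviation principle with speed $R$ and continuous rate function $I:\B\to[0,\infty)$. They have densities bounded by $e^{AR}$.
\item[(ii)] $S\cap\B$ is the closure of its interior, and $\{z\in\B:\operatorname{dist}(z,\partial S)\le r\}$ has volume at most $Ar$ for all $r>0$.
\item[(iii)] $I$ has a unique minimizer $z_*$ on $S\cap\B$, and $|z_*|<1$.
\item[(iv)] The dimension satisfies $d/R\to\infty$ and $d\le R^A$. The score error satisfies $\delta\le R^{-A-6}$ and $\log(1/\delta)=o(R)$. The early stopping is $\sigma=e^{-R^2}$.
\end{enumerate}
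\end{assump}

Let $I^*(\vartheta)=\max_{z\in\B}\{\vartheta\cdot z-I(z)\}$. Then $I^{**}(z)=\sup_\vartheta\{\vartheta\cdot z-I^*(\vartheta)\}$ is the convex envelope of $I$ on $\B$. Put
\[
\mathcal E_{\rm first}:=I(z_*)-\min_{S\cap\B}I^{**},\qquad\mathcal E_{\rm later}:=I(z_*)-I^{**}(z_*).
\]
We run the algorithms with $L=\ell=\lceil R^2\rceil$ and a fixed $\alpha$.

\begin{theorem}
\label{thm:ldp}
Let Assumption \ref{assump:ldp} hold. Then $1/\rho=e^{R(I(z_*)+o(1))}$, and the following hold for large $R$.
\begin{enumerate}[itemsep=2pt]
\item (Upper bounds) Take any data law with $Z\sim\nu^{(R)}$ and any $\delta$-accurate model of it. Algorithm \ref{algo:A} with $b=b_0$ returns an $(\varepsilon,\sigma)$-sample at cost at most $e^{R(\mathcal E_{\rm first}+o(1))}$, and Algorithm \ref{algo:B} obeys the same cost bound. With probability at least $1-\alpha$, the threshold $b_*$ takes $O(\log R)$ bits, and each further $(\varepsilon,\sigma)$-sample costs at most $e^{R(\mathcal E_{\rm later}+o(1))}$.
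\item (Later samples) Take any guidance method with $M\le e^{cd}$ bits. There are a data law with $Z\sim\nu^{(R)}$ and a $\delta$-accurate model of it, on which every sampler in the method that returns an $(\varepsilon,\sigma)$-sample costs at least $e^{R(\mathcal E_{\rm later}-o(1))}-1$.
\item (First sample) Take any sampler that returns an $(\varepsilon,\sigma)$-sample for all data laws satisfying Assumption \ref{assump:1}(i) and (iii), and all $\delta$-accurate models of them. On the exact score of $\nu^{(R)}\otimes\U$, it costs at least $e^{R(\mathcal E_{\rm first}-o(1))}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} The large deviation principle and conditions (ii) and (iii) give the asymptotics of $\rho$. They also show that $\nu^S$ converges weakly to the point mass at $z_*$. If $1_S(Z)\ne1_S(Z+\sigma G^Z)$, then $\operatorname{dist}(Z,\partial S)\le\sigma|G^Z|$. This has probability at most $A\sqrt k\,\sigma e^{AR}=o(\rho)$. So Assumption \ref{assump:1}(i)--(iii) holds for large $R$, and $\Pi$ is polynomial in $R$.

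\smallskip
\noindent\textbf{Step 2.} By Varadhan's lemma \cite[Theorem 4.3.1]{DZ98}, $R^{-1}\Lambda(R\vartheta)\to I^*(\vartheta)$. These functions are $1$-Lipschitz, so the convergence is locally uniform. Fix $r<1$. Since $I^*(\vartheta)\ge|\vartheta|-\max I$, there is $L_1$ such that
\[
\vartheta\cdot z-I^*(\vartheta)\le-1\qquad\text{whenever }|z|\le r\text{ and }|\vartheta|\ge L_1 .
\]
For large $R$ and $|z|\le r$, the concave function $\vartheta\mapsto\vartheta\cdot z-R^{-1}\Lambda(R\vartheta)$ is therefore negative on $\{|\vartheta|=L_1\}$. It vanishes at $0$, so its maximum is attained in $\{|\vartheta|<L_1\}$. Consequently,
\begin{equation}
\label{eq:conv}
\Lambda_L^*=\Lambda^*\ \text{ for large }R,\quad\text{and}\quad R^{-1}\Lambda^*\to I^{**}\ \text{ uniformly, on }\{|z|\le r\}.
\end{equation}
The function $I^{**}$ is continuous in the open ball. By Step 1, $\kappa_a/R\to I^{**}(z_*)$ for every $a\in(0,1)$, and the first half of Assumption \ref{assump:1}(iv) holds.

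\smallskip
\noindent\textbf{Step 3.} Let $i_0=\min_{S\cap\B}I^{**}\le I(z_*)$. If $|z|=1$, then taking $\vartheta=tz$ with $t\to\infty$ shows that $I^{**}(z)=I(z)$. So $I^{**}>i_0$ on $S\cap\{|z|=1\}$. The continuous functions $I_{L_2}(z):=\max_{|\vartheta|\le L_2}\{\vartheta\cdot z-I^*(\vartheta)\}$ increase to $I^{**}$. By compactness, there are $L_2$, $r<1$ and $i_1>i_0$ with $I_{L_2}\ge i_1$ on $S\cap\{r\le|z|\le1\}$. On this set, $R^{-1}\Lambda_L^*\ge(i_0+i_1)/2$ for large $R$.

By \eqref{eq:conv}, the infima of $\Lambda_L^*$ and $\Lambda^*$ over $S\cap\B$ are then attained in $\{|z|\le r\}$, and they are equal. This gives the second half of Assumption \ref{assump:1}(iv), and $\kappa_0/R\to i_0$. In summary,
\[
\Gamma_0=e^{R(\mathcal E_{\rm first}+o(1))},\qquad\Gamma_a=e^{R(\mathcal E_{\rm later}+o(1))}\quad\text{for }0<a<1 .
\]

\smallskip
\noindent\textbf{Step 4.} Part 1 now follows from Theorem \ref{thm:upper}. Part 2 follows from Theorem \ref{thm:lower}, since $d/R\to\infty$ gives \eqref{eq:dim}. For Part 3, fix $z_0$ in the interior of $S\cap\B$. By Remark \ref{rk:admissible}, Theorem \ref{thm:first} applies for large $R$. With \eqref{eq:conv}, it gives $q+1\ge e^{R(I(z_*)-I^{**}(z_0)-o(1))}$. By Step 3, a minimizer of $I^{**}$ on $S\cap\B$ lies in the open ball, and by (ii) it is a limit of such points $z_0$. Letting $z_0$ tend to it completes the proof.
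\end{proof}

\section{Extensions}
\label{sc5}

The overhead $\Pi$ is exponential in $k$. In this section we allow any $k$, and hence any constraint on any number of coordinates, and we let the sampler know $\nu$. The cost per sample is then described by the linear program
\[
\widetilde\Gamma_a:=\inf\Big\{\sum_jc_j\ :\ \int\Big(1-\rho\sum_jc_jw_{\lambda_j}\Big)_+d\nu^S\le a\Big\},
\]
where the infimum is over finite families with $c_j\ge0$ and $\lambda_j\in\R^k$. It is the least mass of a combination of tilted laws that covers all but a fraction $a$ of $\nu^S$. We have $1-a\le\widetilde\Gamma_a\le1/\rho$.

\begin{theorem}
\label{thm:LP}
Let $k\ge1$, and let $\nu$ be a law on $\B$ with $\rho=\nu(S)>0$.
\begin{enumerate}[itemsep=2pt]
\item Assume $\nu(\partial S)=0$. Let $\gamma=c_0\varepsilon$, $\ell=\lceil\log(1/(\gamma\rho))\rceil$ and $\delta\le c\gamma^{3/2}/(\ell\sqrt d)$. There is $\sigma_0=\sigma_0(\nu,S,\varepsilon)>0$ such that for each $\sigma\in(0,\sigma_0]$, one sampler works for all data laws with $Z\sim\nu$ and all $\delta$-accurate models of them. It returns an $(\varepsilon,\sigma)$-sample that satisfies the constraint, at cost at most $8N\widetilde\Gamma_{\varepsilon/2}$, with $N$ as in \eqref{eq:N}.
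\item Theorem \ref{thm:lower} holds with $\widetilde\Gamma_{2\varepsilon}$ in place of $\Gamma_{2\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Part 1, choose a family that is feasible for $a=\varepsilon/2$ and has mass $g:=\sum_jc_j\le\min\{2\widetilde\Gamma_{\varepsilon/2},1/\rho\}$. This is possible because the single tilt $0$ with mass $1/\rho$ is feasible. Put $\pi_j=c_j/g$, $\widehat w=w=\sum_j\pi_jw_{\lambda_j}$, $b=1/(g\rho)\ge1$ and $L=1+\max_j|\lambda_j|$. Assumption \ref{assump:1}(iii) holds for small $\sigma$, and $D\le\varepsilon/2$. By Lemma \ref{lem:reject}, each rollout is accepted with probability at least $1/(4g)$, and the result is an $(\varepsilon,\sigma)$-sample.

For Part 2, let $0<g<\widetilde\Gamma_{2\varepsilon}$. Let $\Phi$ be the set of $\varphi\in L^\infty(\nu)$ with $0\le\varphi\le1_S$, which is convex and weak-$*$ compact. For every finitely supported probability $\pi$ on $\R^k$,
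\[
\max_{\varphi\in\Phi}\Big\{\nu^S(\varphi)-g\int\nu_\lambda(\varphi)\,\pi(d\lambda)\Big\}=\int\Big(1-\rho g\int w_\lambda\,\pi(d\lambda)\Big)_+d\nu^S>2\varepsilon .
\]
The expression in braces is affine in $\pi$, and it is linear and weak-$*$ continuous in $\varphi$. By the minimax theorem \cite{Fan53}, some $\varphi\in\Phi$ satisfies $\nu^S(\varphi)\ge2\varepsilon+g\sup_\lambda\nu_\lambda(\varphi)$. Now apply Proposition \ref{prop:general} with $g=\widetilde\Gamma_{2\varepsilon}/2$.
\end{proof}

For large $k$, the mixture in Part 1 may be long to describe. The theorem says that, once it is given, no further $e^{c(d-k)}$ trained bits improve the worst-case cost beyond the stated factors and the change in accuracy, provided \eqref{eq:dim} holds.

\section{Examples}
\label{sc6}

We consider the basic stress scenario, in which one statistic exceeds a threshold. So $k=1$ and $S=[a,\infty)$.

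\paragraph{Log-concave statistics.}
Let $\nu$ have a log-concave density, and let $\rho\le1/e$. The tail of $\nu$ is log-concave, so $\nu([z,\infty))\le\min\{1,\rho e^{-r(z-a)}\}$ for some $r>0$. Thus $r(Z-a)$ is stochastically dominated by a standard exponential variable plus $\log\rho$. For $\lambda=r(1-1/\log(1/\rho))$, we get
\[
\E e^{\lambda(Z-a)}\le\frac{\rho^{\lambda/r}}{1-\lambda/r}=e\rho\log(1/\rho).
\]
Hence $\Gamma_0\le e\log(1/\rho)$ and $\widetilde\Gamma_0\le e\log(1/\rho)$. In the setting of Theorem \ref{thm:LP}, $O(\log(1/\rho))$ rollouts per sample suffice, whatever the law of the other coordinates.

\medskip
In the next two examples, $\nu^{(R)}(dz)\propto e^{-RI(z)}dz$ on $[-1,1]$, and the parameters are as in Assumption \ref{assump:ldp}(iv). Conditions (i)--(iii) hold by Laplace's method and by inspection.

\paragraph{Light and heavy tails.}
Let $I(z)=|z|^r$ and $0<a<1$, so that $z_*=a$. If $r\ge1$, then $I$ is convex and both exponents vanish. If $0<r<1$, then $I^{**}(z)=|z|$, and
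\[
\mathcal E_{\rm first}=\mathcal E_{\rm later}=a^r-a .
\]
The optimal cost per sample is $(1/\rho)^{1-a^{1-r}+o(1)}$, with or without training. For a small threshold $a$, the exponent is close to that of rejection sampling.

\paragraph{A calm regime and a crisis regime.}
Let $I(z)=\min\{4|z|,\,1+4|z-\frac34|\}$. Then $I^{**}(z)=4z/3$ on $[0,\frac34]$, and $I^{**}=I$ elsewhere. Two thresholds give the following exponents.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Threshold $a$ & $z_*$ & Rejection & First sample & Later samples\\
\midrule
$1/2$ & $3/4$ & $1$ & $1/3$ & $0$\\
$1/8$ & $1/8$ & $1/2$ & $1/3$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}
In the severe scenario $a=1/2$, the conditional law sits in the crisis regime, and training removes the exponential cost of later samples. The mild scenario $a=1/8$ is exponentially more likely, but its conditional law lies between the two regimes. There, every guidance method with at most $e^{cd}$ bits has an exponential cost per sample in the worst case.

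\end{document}
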